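\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Exact Learning of Juntas with an Optimal Number of Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many non-adaptive membership queries a randomized algorithm needs to learn a boolean function of $n$ variables of which at most $d<n/2$ are relevant. The answer is $\Theta(2^d\log n)$. For $d=n^{o(1)}$ and a slowly vanishing failure probability it is $(1+o(1))\,d\log_2 n/H_2(2^{-d})$, where $H_2$ is the binary entropy function. Both bounds are attained in time $poly(2^d,n)$. This removes the factor $d$ from the $O(d2^d\log n)$ bound that Bshouty and Costa obtained in time $n^{O(d)}$.

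We also show that one fixed set of $O(d2^d\log(2n/d))$ queries lets a deterministic polynomial time decoder recover every such function. For adaptive algorithms with failure probability $\delta\ge n^{-O(1)}$ we prove the tight bound $\Theta(d\log n+2^d\log(1/\delta))$, attained in three rounds.
\end{abstract}

\begin{keyword}
Juntas \sep Membership queries \sep Non-adaptive learning \sep Fourier dimension \sep Multiple access channels
\end{keyword}

\maketitle

\section{Introduction}

In group testing and other screening problems, the outcome of an experiment is decided by a few factors out of many, and each experiment is costly. When nothing is known about how the factors interact, the task is to learn the class $d$-Junta from membership queries~\cite{A88}. This is the class of boolean functions of $n$ variables that depend on at most $d$ of them. Non-adaptive algorithms are of special interest, since all their experiments can be run at once.

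The problem was studied by Damaschke~\cite{D98,D00} and by Bshouty and Costa~\cite{BC}. For non-adaptive learning their bounds leave a gap of a factor $d$, even with randomization and unlimited time, and a larger gap for efficient algorithms. In this paper we close the gap for randomized algorithms and find the leading constant. We also give an efficient decoder for the deterministic bound.

Throughout, $n\ge2$, $1\le d\le n$, logarithms are in base $2$, and $0<\delta\le1/2$ is the failure probability. As in~\cite{BC}, \emph{polynomial time} means $poly(2^d,n,\log(1/\delta))$. We put
$$\kappa_d=\frac{d}{H_2(2^{-d})}=\left(1-\Theta(1/d)\right)2^d .$$

\subsection{Results for Non-adaptive Learning}

The queries of a deterministic learner must form an $(n,d)$-universal set, that is, they must show all $2^d$ patterns on every $d$ coordinates~\cite{D00}. With~\cite{KS} this gives (1) in Table~\ref{T1}. The main theorem of Bshouty and Costa~\cite[Theorems 1 and 2]{BC} is result (2). Their algorithm takes time $n^{O(d)}$ to build the queries, and time $n^{O(d)}$ again to decode the answers for each target. The same algorithm gives their randomized upper bound (6). Results (3), (5) and (7) are also from~\cite{BC}. Later, Amrollahi et al.~\cite{AZKK} gave an efficient randomized algorithm that recovers a function of degree $d$ with $s$ nonzero Fourier coefficients from $O(sd\log n)$ queries. For juntas this is again $O(d2^d\log n)$.

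\begin{table}[h]
\centering\footnotesize
\caption{Non-adaptive learning. Constant factors are omitted except in (8) and (10).}\label{T1}
\begin{tabular}{l|l|l|l}
\toprule
 & Lower bound & Upper bound & Polynomial time\\
\midrule
\multicolumn{4}{c}{\bf Deterministic}\\
\midrule
Previous & (1) $2^d\log n$ & (2) $d2^d\log n$ & (3) $2^{d+O(\log^2d)}\log n$\\
Here & --- & \multicolumn{2}{l}{(4) $d2^d\log(2n/d)$, with polynomial time decoding}\\
\midrule
\multicolumn{4}{c}{\bf Randomized}\\
\midrule
Previous & (5) $2^d\log n$ & (6) $d2^d\log n$ & (7) $(\log d)d^22^d\log(n/\delta)$\\
Here & (8) $\kappa_d((1-\delta)\log\frac{2n}{d}-1)$ & \multicolumn{2}{l}{(9) $2^d\log(n/\delta)$}\\
 & & \multicolumn{2}{l}{(10) $(1+\eps)\kappa_d\log n+O_\eps(2^d\log(d/\delta))$}\\
 & & \multicolumn{2}{l}{both in polynomial time}\\
\bottomrule
\end{tabular}
\end{table}

Our main results are (9) and (10), proved in Theorems~\ref{order} and~\ref{sharp}. Result (9) matches (5). Result (10) matches (8), including the constant, when $\delta\to0$ and $d/\delta=n^{o(1)}$.

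Result (4), proved in Theorem~\ref{det}, strengthens (2) by reducing the decoding time from $n^{O(d)}$ to polynomial. It has two limits. First, we do not remove the factor $d$ for deterministic algorithms, which would improve the known bound on universal sets. Second, the query set is sampled at random, once for all targets. We have no deterministic polynomial time construction of it, so (4) does not replace (3).

Results (4) and (9) come from querying whole random subspaces. The periods of the restricted function give linear equations for the span of the Fourier support of the target. If this span has dimension $d-p$, then it has a basis of vectors of weight at most $p+1$, and subspaces of size $O(2^{d-p})$ suffice. For small $p$ we search for this basis. For large $p$ the saving of $2^p$ pays for a direct test of the variables. Fourier dimension is studied in~\cite{GOSSW}, restrictions to random subspaces are used in~\cite{HR}, and the duality between periods and linear equations is familiar from~\cite{S97}. Hashing to few variables goes back to~\cite{D98,ABM}, and our voting step refines~\cite[Theorem 8]{BC}.

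For (10) we regard the relevant variables as senders on a multiple access channel. This view, and the mutual information conditions that it leads to, come from the theory of screening designs~\cite{M78}; see also~\cite{AS,SC}. That theory gives sharp thresholds for a known response function of a fixed number of variables, and it decodes by a search over all $d$-sets. Here the function is unknown and $d$ may grow. The new step is Lemma~\ref{group}. It shows that the variables of small influence can always be decoded in groups of size $O_\eps(\log 2d)$, at almost the optimal rate.

\subsection{Results for Adaptive Learning}

Results (1)--(3) in Table~\ref{T2} are from~\cite{BC}. For small $\delta$, result (5) achieves in two rounds what (3) achieves in $O(d\log d)$ rounds. For constant $\delta$, result (6) also removes the factor $\log d$ from (3). Result (4) shows that (6) is optimal for $\delta\ge n^{-O(1)}$. See Theorems~\ref{alb} and~\ref{aub}.

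\begin{table}[h]
\centering\footnotesize
\caption{Randomized adaptive learning. Constant factors are omitted.}\label{T2}
\begin{tabular}{l|l|l|l}
\toprule
 & Lower bound & Polynomial time & Rounds\\
\midrule
Previous & (1) $d\log n+2^d$ & (2) $d\log n+d^22^d\log(d/\delta)$ & $2$\\
 & & (3) $d\log n+2^d\log(d/\delta)$ & $O(d\log d)$\\
\midrule
Here & (4) $d\log n+2^d\log\min\{n,1/\delta\}$ & (5) $d\log n+2^d\log(d/\delta)$ & $2$\\
 & & (6) $d\log n+2^d\log(1/\delta)$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Definitions and Preliminary Results}

We write $[n]=\{1,\dots,n\}$, identify $\{0,1\}$ with $\F$, and let $e_j$ be the $j$th unit vector. An index $j$ is \emph{sensitive} in $f:\F^n\to\{0,1\}$ at $x$ if $f(x+e_j)\ne f(x)$. It is \emph{relevant} if it is sensitive at some $x$. The set of relevant indices is $R(f)$, and $f$ is a \emph{$d$-junta} if $|R(f)|\le d$.

A learner must output $R(f)$ and the truth table of $f$ on $R(f)$. Queries are counted in the worst case. The queries of a \emph{round} depend only on the random bits and on the answers of earlier rounds, and a non-adaptive algorithm has one round. If an earlier error makes a step of one of our algorithms impossible, the algorithm returns the empty set or the zero function.

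We use entropy $H$, mutual information $I$, the chain rule and Fano's inequality as in~\cite{CT}.

\subsection{Periods and Blocks}

Let $\Per(f)=\{u: f(x+u)=f(x)\text{ for all }x\}$ and $V(f)=\Per(f)^\perp$. Both are linear spaces, and $\dim V(f)$ is called the \emph{Fourier dimension} of $f$.

For an $n\times m$ matrix $A$ over $\F$, the \emph{block} of $A$ consists of the queries $Ay$, $y\in\F^m$. The answers form the truth table of $(f\circ A)(y)=f(Ay)$, so they give $V(f\circ A)$ in time $poly(2^m)$. We call $A$ \emph{faithful} for $f$ if $A^T$ is injective on $V(f)$.

\begin{lemma}\label{span}
Let $V=V(f)$ and $k=\dim V$.
\begin{enumerate}
\item $R(f)$ is the union of the supports of the vectors in $V$. If $f$ is a $d$-junta, then $V$ has a basis of vectors of weight at most $d-k+1$.
\item If $A$ is faithful, then $\mathrm{Im}\,A+\Per(f)=\F^n$ and $V(f\circ A)=A^TV$, which has dimension $k$. Otherwise $\dim V(f\circ A)<k$.
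\item For any subspace $V'\subseteq\F^n$ and a uniform $n\times m$ matrix $A$, the map $A^T$ is injective on $V'$ with probability at least $1-2^{\dim V'-m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) An index $j$ is irrelevant if and only if $e_j\in V^\perp$. In a reduced echelon basis of $V$, each vector is supported in $R(f)$ and vanishes on $k-1$ of the pivots.

(2) We have $(A^TV)^\perp=\{s:As\in\Per(f)\}\subseteq\Per(f\circ A)$. Hence $V(f\circ A)\subseteq A^TV$, which settles the unfaithful case. If $A$ is faithful, then $(\mathrm{Im}\,A+\Per(f))^\perp=\ker A^T\cap V=\{0\}$. So every $x$ can be written as $Ay+u$ with $u\in\Per(f)$. For $s\in\Per(f\circ A)$ we get $f(x+As)=f(A(y+s))=f(Ay)=f(x)$. Thus $As\in\Per(f)$, and the inclusion is an equality.

(3) Each nonzero vector lies in $\ker A^T$ with probability $2^{-m}$.
\end{proof}

By \emph{table blocks with error $\eta$} we mean the blocks of $\lceil\log(1/\eta)\rceil$ independent uniform $n\times(d+1)$ matrices. They \emph{cover} a set $S\subseteq[n]$ if in one of the matrices the rows indexed by $S$ are linearly independent.

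\begin{lemma}\label{table}
A set $S$ of size at most $d$ is covered with probability at least $1-\eta$. If $R(f)$ is covered, then $\dim V(f)$ is the maximum of $\dim V(f\circ A)$ over the table blocks, and given $R(f)$ the truth table of $f$ can be read from the answers.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{span}(3) to the space of vectors supported in $S$. A matrix whose rows in $R(f)$ are independent is faithful, and its block shows every pattern on $R(f)$. Now use Lemma~\ref{span}(2).
\end{proof}

\subsection{A Reduction to Few Variables}

For $h:[n]\to[q]$ let $f_h(z)=f(z_{h(1)},\dots,z_{h(n)})$. Then $f_h=f\circ P_h$ for an $n\times q$ matrix $P_h$, and a query to $f_h$ is one query to $f$. If $h$ is injective on $R(f)$, then $f_h$ is $f$ with its variables renamed. For a $d$-junta and a uniform $h$, injectivity fails with probability at most $d^2/(2q)$.

A \emph{trial} draws a uniform $h:[n]\to[q]$, where $q\ge d$, and runs a non-adaptive algorithm that returns a set $W\subseteq[q]$ with $|W|\le d$. This algorithm sees only its own random bits and the answers of $f_h$. The trial \emph{fails} if $W\ne h(R(f))$.

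\begin{lemma}\label{vote}
Let $0<\theta<1$ and suppose that a trial fails with probability at most $\gamma$. Run $L$ independent trials $(h_\ell,W_\ell)$. Let $\hat R$ be the set of all $j$ such that $h_\ell(j)\in W_\ell$ for at least $(1-\theta)L$ values of $\ell$. Then
$$\Pr[\hat R\ne R(f)]\le(2\gamma^\theta)^L+n\left(2(d/q)^{1-\theta}\right)^L .$$
\end{lemma}
\begin{proof}
A relevant index is missed only if more than $\theta L$ trials fail. This has probability at most $2^L\gamma^{\theta L}$. If $j$ is irrelevant, then $f_h$, and hence $W$, is independent of $h(j)$. So $\Pr[h(j)\in W]\le d/q$ and $\Pr[j\in\hat R]\le2^L(d/q)^{(1-\theta)L}$.
\end{proof}

\subsection{The Constant $\kappa_d$}

\begin{lemma}\label{kappa}
For $1\le u\le d$ we have $2^{u-d}H_2(2^{-u})\ge u/\kappa_d$. Moreover, $2^{d-1}\le\kappa_d\le2^d$ and $1/\kappa_d\le(1+2/d)2^{-d}$.
\end{lemma}
\begin{proof}
Write $2^uH_2(2^{-u})=u+\beta_u$, where $\beta_u=(2^u-1)\log\frac{2^u}{2^u-1}$. Then $1/\kappa_d=(1+\beta_d/d)2^{-d}$. From $\frac1{x+1}\le\ln(1+\frac1x)\le\frac1x$ and $2^u\ge u+1$ we get
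$$\frac{u}{u+1}\log e\le(1-2^{-u})\log e\le\beta_u\le\log e .$$
Hence $\beta_u/u\ge\beta_{u+1}/(u+1)$, which gives the first claim. The others follow from $\beta_1=1$ and $0<\beta_d<2$.
\end{proof}

\section{Deterministic Non-adaptive Algorithms}

In this section we show that one random set of queries serves all $d$-juntas at once, with a polynomial time decoder. The success of the decoder depends on $f$ only through $V(f)$. So the union bound runs over subspaces and not over truth tables.

\subsection{Functions of Known Fourier Dimension}

Call a subspace of $\F^n$ \emph{admissible} if all its vectors are supported in one set of size $d$.

\begin{lemma}\label{known}
Let $0\le p\le d$ and $k=d-p$. There is a randomized non-adaptive polynomial time algorithm with $O((p+1)2^{d-p/2}\log(n/\delta))$ queries and the following property. For every admissible $V$ of dimension $k$, with probability at least $1-\delta$ it returns $R(f)$ simultaneously for all $f$ with $V(f)=V$. Randomness is used only to choose the queries.
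\end{lemma}
\begin{proof}
We describe a trial with $q=(2d)^6$. Put $g=f_h$ and $\tau=\lceil(p+2)\log q\rceil$. Query $g$ on the blocks of independent uniform $q\times(k+2)$ matrices $A_1,\dots,A_\tau$. Call $A_i$ \emph{accepted} if $\dim V(g\circ A_i)=k$. There are two cases.

\begin{itemize}
\item $2^p<q^2$. A nonzero $v\in\F^q$ of weight at most $p+1$ \emph{survives} if $A_i^Tv\in V(g\circ A_i)$ for every accepted $A_i$. Let $W$ be the union of the supports of the survivors. There are at most $q^{p+1}=2^{O(\log^2 2d)}$ vectors to test.
\item $2^p\ge q^2$. Ask also the queries $A_iy+e_a$ for all $i$, $y$ and $a\in[q]$. Let $W$ be the set of all $a$ that are sensitive in $g$ at some point of an accepted block.
\end{itemize}
If $|W|>d$, return the empty set. In the second case $q\le2^{p/2}$. So in both cases a trial asks $O((p+1)2^{d-p/2}\log 2d)$ queries and takes polynomial time.

Let $V(f)=V$ and suppose that $h$ is injective on $R(f)$. Then $\dim V(g)=k$, and the accepted matrices are those that are faithful for $g$.

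In the first case every tested vector of $V(g)$ survives. By Lemma~\ref{span}(1), the union of the supports of these vectors is $R(g)$. A vector $v\notin V(g)$ is eliminated by $A_i$ whenever $A_i^T$ is injective on $V(g)+\langle v\rangle$. By Lemma~\ref{span}(3) this has probability at least $1/2$. So $W=R(g)$ except with probability $q^{p+1}2^{-\tau}\le1/q$.

In the second case some $A_i$ is accepted except with probability $4^{-\tau}\le1/q$. Every point of $\F^q$ then differs from a point of its block by a period of $g$. Adding a period does not change which indices are sensitive, so $W=R(g)$.

Thus a trial fails with probability at most $d^2/(2q)+1/q\le(2d)^{-4}$. By Lemma~\ref{vote} with $\theta=1/2$, the vote of $L$ trials is wrong with probability at most $(n+1)(2d)^{-L}$. We take $L=\lceil\log((n+1)/\delta)/\log 2d\rceil$. This gives the stated number of queries, and failure probability at most $\delta$ for a single $f$.

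It remains to show that, for every choice of the random bits, $W$ is the same for all $f$ with $V(f)=V$. Here $h$ need not be injective on $R(f)$. Since $g\circ A_i=f\circ(P_hA_i)$, the matrix $A_i$ is accepted if and only if $A_i^TP_h^T$ is injective on $V$. In that event $V(g\circ A_i)=A_i^TP_h^TV$. This settles the first case. In the second case $W$ is empty if no matrix is accepted. If $A_i$ is accepted, then $P_h$ is faithful for $f$, so $V(g)=P_h^TV$ and $A_i$ is faithful for $g$. As above $W=R(g)$, and this set is determined by $P_h^TV$.
\end{proof}

\subsection{Upper Bound with Polynomial Time Decoding}

For $\eta\le1/4$ we define the algorithm $\mathcal A(\eta)$. It asks table blocks with error $\eta$. For every $p=0,\dots,d$ it also asks the queries of Lemma~\ref{known} with failure probability $\eta^{p+1}$. To decode, it computes the maximum $k$ of $\dim V(f\circ A)$ over the table blocks, obtains $R(f)$ from the run with $p=d-k$, and reads the truth table by Lemma~\ref{table}. The number of queries is
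\begin{equation}\label{cost}
O\Big(2^d\log(1/\eta)+\sum_{p\ge0}(p+1)^22^{d-p/2}\log(n/\eta)\Big)=O(2^d\log(n/\eta)).
\end{equation}

\begin{theorem}\label{det}
There is a set of $O(d2^d\log(2n/d))$ queries, with a description of polynomial size, from whose answers a deterministic polynomial time decoder recovers every $d$-junta. Such a set, of size $O(2^d(d\log(2n/d)+\log(1/\delta)))$, can be sampled in polynomial time with success probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Take the queries of $\mathcal A(\eta)$ with $\eta=\delta/(2^{d+2}\binom nd)$. The description is the list of hash functions and matrices. An admissible space of dimension $d-p$ is given by a $d$-set and $p$ linear equations on it, so there are at most $\binom nd2^{pd}$ such spaces. The probability that some $d$-set is not covered, or that Lemma~\ref{known} fails for some admissible space, is at most
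$$\binom nd\Big(\eta+\sum_{p\ge0}2^{pd}\eta^{p+1}\Big)\le3\binom nd\eta\le\delta .$$
Outside this event the decoder is correct on all $d$-juntas. The size follows from (\ref{cost}), since $\log n$, $d$ and $\log\binom nd$ are all $O(d\log(2n/d))$. For the first claim take $\delta=1/2$.
\end{proof}

\section{Randomized Non-adaptive Algorithms}

We now determine the randomized query complexity, first up to a constant factor and then asymptotically.

\subsection{Lower Bound}

For $d<n/2$, every non-adaptive learner with failure probability at most $1/2$ asks $\Omega(2^d\log n)$ queries~\cite[Theorem 5]{BC}. The constant comes from the usual entropy argument of group testing.

\begin{theorem}\label{lb}
A non-adaptive algorithm that learns $d$-Junta with failure probability at most $\delta$ asks at least $\kappa_d((1-\delta)\log(2n/d)-1)$ queries.
\end{theorem}
\begin{proof}
Let $f$ be a uniformly random conjunction of $d$ literals on distinct variables. There are $2^d\binom nd\ge(2n/d)^d$ of these. Fix random bits for which the algorithm errs on $f$ with probability at most $\delta$. Its $N$ queries are now fixed, and each has the answer $1$ with probability exactly $2^{-d}$. So the answers have entropy at most $NH_2(2^{-d})$. Fano's inequality gives
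$$NH_2(2^{-d})\ge(1-\delta)\,d\log(2n/d)-1,$$
and the claim follows.
\end{proof}

\subsection{Upper Bound and Polynomial Time Algorithm}

\begin{theorem}\label{order}
$d$-Junta can be learned non-adaptively in polynomial time, with failure probability at most $\delta$, from $O(2^d\log(n/\delta))$ queries.
\end{theorem}
\begin{proof}
Run $\mathcal A(\delta/2)$. It errs on $f$ only if $R(f)$ is not covered or the run with $p=d-\dim V(f)$ fails. Each event has probability at most $\delta/2$. The number of queries is given by (\ref{cost}).
\end{proof}

\subsection{The Optimal Constant}

In this subsection we use Theorem~\ref{order} as a subroutine and prove

\begin{theorem}\label{sharp}
For every $\eps>0$ there is a constant $C_\eps$ such that $d$-Junta can be learned non-adaptively, with failure probability at most $\delta$, from
$$(1+\eps)\kappa_d\log n+C_\eps2^d\log(d/\delta)$$
queries in time $C_\eps\cdot poly(2^d,n,\log(1/\delta))$.
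\end{theorem}

It is enough to obtain the factor $1+O(\eps)$ when $1/\eps\ge4$ is an integer. We start with two lemmas about a known function.

Let $g$ be a $d$-junta, $B=R(g)$ and $r=|B|$. Regard $g$ as a function on $\{0,1\}^B$, let $X$ be uniform on this cube, and let $Y=g(X)$. Fix $s\ge1$. An index $a\in B$ is \emph{light} if $\Pr[g(X+e_a)\ne g(X)]\le s2^{-d}$, and \emph{heavy} otherwise. Put
$$\rho=\frac1{(1+\eps)\kappa_d},\qquad t=\lceil\max\{2\log(ds),\,2/\eps\}\rceil .$$

\begin{lemma}\label{group}
Let $U$ be a nonempty set of light indices and $C=B\setminus U$. There is a nonempty $T\subseteq U$ with $|T|\le t$ such that
\begin{equation}\label{rate}
I(X_K;Y\mid X_C,X_{T\setminus K})\ge\rho|K|\qquad\text{for all }K\subseteq T .
\end{equation}
Such a set can be found from the truth table of $g$ in time $poly(2^d,1/\eps)$.
\end{lemma}
\begin{proof}
We first find a nonempty $T\subseteq U$ with $|T|\le t$ and
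\begin{equation}\label{sum}
I(X_T;Y\mid X_C)\ge\rho|T| .
\end{equation}
Let $u=|U|$. Since the indices in $U$ are relevant, there is $z\in\{0,1\}^C$ such that $g$ is not constant on the subcube $X_C=z$. Let $y$ be a least frequent value of $g$ on this subcube, and let $\mu$ be the number of points where it is taken. Then $1\le\mu\le2^{u-1}$.

If $u\le t$, take $T=U$. By Lemma~\ref{kappa},
$$I(X_U;Y\mid X_C)=H(Y\mid X_C)\ge2^{u-r}H_2(\mu2^{-u})\ge2^{u-d}H_2(2^{-u})\ge u/\kappa_d .$$

Now let $u>t$. By the edge-isoperimetric inequality~\cite{H64}, at least $\mu$ edges leave any set of $\mu\le2^{u-1}$ vertices of the $u$-cube. So $g$ changes its value along at least $\mu$ edges with directions in $U$. A light direction has at most $2^{r-1}s2^{-d}\le s$ such edges. Hence $\mu\le ds$ and $\log\mu\le t/2$. Take any $T\subseteq U$ of size $t$. We have
$$I(X_T;Y\mid X_C)=\sum_{z',y'}\Pr[X_C=z',Y=y']\,\big(t-H(X_T\mid X_C=z',Y=y')\big).$$
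All the terms are nonnegative, and the term of $(z,y)$ is at least $2^{-d}\mu(t-\log\mu)$. This equals $2^{-d}t$ if $\mu=1$, and it is at least $2^{-d}t$ if $\mu\ge2$. Since $d>t\ge2/\eps$, Lemma~\ref{kappa} gives $2^{-d}\ge\rho$. This proves (\ref{sum}).

Let $T$ be a smallest nonempty subset of $U$ that satisfies (\ref{sum}). Then $|T|\le t$. For nonempty $K\subseteq T$, minimality gives $I(X_{T\setminus K};Y\mid X_C)\le\rho|T\setminus K|$. Subtracting this from (\ref{sum}) and using the chain rule gives (\ref{rate}).

To find $T$, test (\ref{sum}) for all subsets of $U$. The test can be made exactly: after multiplication by $(1+1/\eps)d2^d$, both sides are logarithms of rational numbers with $poly(2^d,1/\eps)$ bits.
\end{proof}

The next lemma decodes these groups one after another. Its proof follows Gallager's random coding bound~\cite{G65}, with an estimate that is uniform in $g$.

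\begin{lemma}\label{decode}
Let $b\ge1$ and $N=\lceil(\frac{1+\eps}{1-\eps})^2\kappa_db\rceil$. Fix a word $w_a\in\{0,1\}^b$ for each $a\in B$. Let $Z_i(a,w)$, for $i\in[N]$, $a\in B$ and $w\in\{0,1\}^b$, be independent uniform bits, and let $Y_i=g((Z_i(a,w_a))_{a\in B})$.

Given $g$, $Z$, $Y_1,\dots,Y_N$ and the words of the heavy indices, all the words can be found in time $2^{tb}\,poly(2^d,b,1/\eps)$ with failure probability at most $d2^{t-\eps^2b}$.
\end{lemma}
\begin{proof}
Let $C$ be the set of indices whose words are already found. Initially these are the heavy indices. While $C\ne B$, take $T$ from Lemma~\ref{group} with $U=B\setminus C$. Choose words $(w'_a)_{a\in T}$ that maximize
$$\prod_{i=1}^N\Pr\big[Y=Y_i\ \big|\ X_C=(Z_i(a,w_a))_{a\in C},\ X_T=(Z_i(a,w'_a))_{a\in T}\big],$$
where the probability is over $X$ only. Then add $T$ to $C$. There are at most $d$ steps, and the sets $C$ and $T$ depend only on $g$. So we may bound the error of each step assuming that the words of $C$ are correct.

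Fix a nonempty $K\subseteq T$. Let $\mathcal E_K$ be the event that some candidate that is wrong exactly on $K$ scores at least as high as the true words. It suffices to prove that $\Pr[\mathcal E_K]\le2^{-\eps^2b}$.

Let $D=C\cup(T\setminus K)$ and define
$$\Lambda(x_D,x_K,y)=\frac{\Pr[Y=y\mid X_D=x_D,X_K=x_K]}{\Pr[Y=y\mid X_D=x_D]}$$
whenever the denominator is positive. The denominator is the average of the numerator over $x_K$. So $\Lambda$ has average $1$ over $x_K$, and $0\le\Lambda\le2^{|K|}$.

Let $\Pi>0$ be the product of $\Lambda$ over the $N$ samples for the true words. Condition on all the bits $Z_i(a,w_a)$, $a\in B$. For a candidate that is wrong exactly on $K$, the bits in $K$ are still uniform and independent, so its product has expectation $1$. The two products have the same denominators. By Markov's inequality the candidate scores at least as high as the true words with probability at most $1/\Pi$. There are at most $2^{b|K|}$ such candidates. Hence, for $\sigma=\eps/|K|$,
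\begin{equation}\label{gal}
\Pr[\mathcal E_K]\le\E\min\{1,2^{b|K|}/\Pi\}\le2^{\sigma b|K|}\,\E[\Pi^{-\sigma}]=2^{\eps b}\big(\E_P[\Lambda^{-\sigma}]\big)^N,
\end{equation}
where $P$ is the law of $(X_D,X_K,Y)$.

Let $Q$ be the law obtained from $P$ by keeping $(X_D,Y)$ and replacing $X_K$ with an independent uniform vector. Then $\Lambda=P/Q$. Therefore $\E_Q[\Lambda]=1$ and $\E_P[\Lambda^{-\sigma}]=\E_Q[\Lambda^{1-\sigma}]$, and (\ref{rate}) says that $\E_Q[\Lambda\ln\Lambda]\ge\rho|K|\ln2$. Consider
$$\phi(x)=x\ln x-x+1,\qquad\psi(x)=\sigma+(1-\sigma)x-x^{1-\sigma}.$$
Both functions and their first derivatives vanish at $1$. For $0<x\le2^{|K|}$,
$$\psi''(x)=\sigma(1-\sigma)x^{-\sigma}\phi''(x)\ge\sigma(1-\eps)2^{-\eps}\phi''(x)\ge\sigma(1-\eps)^2\phi''(x).$$
So $\psi\ge\sigma(1-\eps)^2\phi$ on $[0,2^{|K|}]$. Substituting $\Lambda$ and taking expectations under $Q$ gives
$$\E_P[\Lambda^{-\sigma}]\le1-\eps(1-\eps)^2\rho\ln2\le2^{-\eps(1-\eps)^2\rho}.$$
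Since $(1-\eps)^2\rho N\ge(1+\eps)b$, the bound (\ref{gal}) is at most $2^{-\eps^2b}$.
\end{proof}

We can now give the algorithm.

\begin{proof}[Proof of Theorem~\ref{sharp}]
Set
$$\gamma=(4d)^{-1/\eps},\qquad q_0=2d^2/\gamma,\qquad s=\lceil4q_0\ln(4d/\gamma)/\eps\rceil,\qquad b=\lceil c\log 2d\rceil,$$
where $c$ depends only on $\eps$ and is chosen below. The numbers $\log(1/\gamma)$, $\log q_0$ and $t$ are $O_\eps(\log 2d)$ and do not depend on $c$.

We describe a trial with $q=q_02^b$. Identify $[q]$ with $[q_0]\times\{0,1\}^b$, let $\alpha:[n]\to[q_0]$ be the first component of $h$, and put $g=f_\alpha$. A query to $g$ is a query to $f_h$ in which the value of each variable $(a,w)$ depends only on $a$. The trial asks three groups of queries, all in one round.

\begin{enumerate}
\item The queries of Theorem~\ref{order} for learning $g$ with failure probability $\gamma/4$.
\item If $s<2^d$, draw $J=\lceil2^d\ln(4d/\gamma)/s\rceil$ independent uniform points $x\in\{0,1\}^{q_0}$. For each such $x$, each $a\in[q_0]$ and each $i\in[b]$, ask one query to $f_h$. It gives every variable $(a,w)$ the $i$th bit of $w$, and every variable $(a',w)$ with $a'\ne a$ the value $x_{a'}$.
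\item $N$ independent uniform queries $Z_1,\dots,Z_N$ to $f_h$, with $N$ as in Lemma~\ref{decode}.
\end{enumerate}

The first group has $O_\eps(2^d\log 2d)$ queries, and $\kappa_d\ge2^{d-1}$. So we can choose $c$ such that the first group has at most $\eps\kappa_db$ queries, $d2^{t-\eps^2b}\le\gamma/4$ and $\eps b\ge1$. If the second group is present, then $J\le2^{d+1}\ln(4d/\gamma)/s$, so it has $Jq_0b\le\eps2^{d-1}b\le\eps\kappa_db$ queries. In total a trial asks $(1+O(\eps))\kappa_db$ queries.

Except with probability $\gamma/4$, the map $\alpha$ is injective on $R(f)$. Fix an $h$ for which this holds. Then $h(R(f))=\{(a,w_a):a\in B\}$, where $B=R(g)$ and the words $w_a$ are unknown. Also $f_h$ is $g$ applied to the variables $(a,w_a)$.

The first group gives $B$ and the truth table of $g$, except with probability $\gamma/4$. In particular it tells which indices are heavy. If $s\ge2^d$, none is. Otherwise, except with probability $d\exp(-Js2^{-d})\le\gamma/4$, every heavy $a$ is sensitive in $g$ at one of the points $x$ of the second group. The answer to the query $(x,a,i)$ then reveals the $i$th bit of $w_a$. Finally, Lemma~\ref{decode} finds the remaining words from the third group, except with probability $\gamma/4$.

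The trial returns $W=\{(a,w_a):a\in B\}$ and fails with probability at most $\gamma$. Both $q$ and $2^{tb}$ are at most $2^{O_\eps(\log^22d)}=O_\eps(2^d)$. So a trial takes time $O_\eps(1)\cdot poly(2^d,n)$.

Apply Lemma~\ref{vote} with $\theta=\eps$. We have $2\gamma^\eps=1/(2d)$ and $2(d/q)^{1-\eps}\le2^{1-(1-\eps)b}\le2^{-(1-2\eps)b}$. Therefore
$$L=\left\lceil\frac{\log(4/\delta)}{\log 2d}+\frac{\log(4n/\delta)}{(1-2\eps)b}\right\rceil$$
trials give $R(f)$ with failure probability at most $\delta/2$. Table blocks with error $\delta/2$, asked in the same round, give the truth table. The total number of queries is
$$(1+O(\eps))\kappa_dbL+O(2^d\log(1/\delta))=(1+O(\eps))\kappa_d\log n+O_\eps(2^d\log(d/\delta)).$$
\end{proof}

\begin{corollary}\label{cor}
Let $Q(n,d,\delta)$ be the least number of non-adaptive queries with which $d$-Junta can be learned with failure probability at most $\delta$.
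\begin{enumerate}
\item If $d<n/2$ and $\delta\ge n^{-O(1)}$, then $Q(n,d,\delta)=\Theta(2^d\log n)$.
\item If $n\to\infty$, $\delta\to0$ and $d/\delta=n^{o(1)}$, then
$$Q(n,d,\delta)=(1+o(1))\frac{d}{H_2(2^{-d})}\log n .$$
\end{enumerate}
Both bounds are attained in polynomial time.
\end{corollary}
\begin{proof}
Part 1 follows from Theorem~\ref{order} and~\cite[Theorem 5]{BC}. For part 2 use Theorems~\ref{lb} and~\ref{sharp}, and let $\eps\to0$ so slowly that $C_\eps\log(d/\delta)=o(\log n)$.
\end{proof}

\section{Randomized Adaptive Algorithms}

The same tools give the optimal adaptive query complexity in at most three rounds.

\subsection{Lower Bound}

\begin{theorem}\label{alb}
Let $2\le d\le n/2$. An adaptive algorithm that learns $d$-Junta with failure probability at most $\delta$ asks $\Omega(d\log n+2^d\log\min\{n,1/\delta\})$ queries.
\end{theorem}
\begin{proof}
Let $N$ be the query complexity. The bound $N=\Omega(d\log n+2^d)$ is~\cite[Theorem 10]{BC}. So we may assume that $\min\{n,1/\delta\}\ge16$.

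With probability at least $1/2$ the random bits are such that the algorithm outputs the zero function when all the answers are $0$. Fix such bits, and consider the queries of that run. For $\xi\in\{0,1\}^{d-2}$ let $N_\xi$ be the number of these queries that begin with $\xi$.

Choose $\xi$ and $i,j\in\{d-1,\dots,n\}$ uniformly and independently. Let $f(x)=1$ if and only if $x$ begins with $\xi$, $x_i=1$ and $x_j=0$. Given $\xi$, the Cauchy--Schwarz inequality shows that coordinates $i$ and $j$ agree on all the $N_\xi$ queries with probability at least $2^{-N_\xi}$. By convexity, $f$ vanishes on all the queries with probability at least $2^{-N/2^{d-2}}$. In that event the algorithm errs unless $i=j$, and $\Pr[i=j]\le2/n$. Hence $2\delta\ge2^{-N/2^{d-2}}-2/n$, and
$$N\ge2^{d-2}\log\frac1{2\delta+2/n}\ge2^{d-3}\log\min\{n,1/\delta\}.$$
\end{proof}

\subsection{Polynomial Time Algorithms}

We use a folklore fact, which appears as~\cite[Lemma 11]{BC}. Suppose that $S\subseteq[n]$ contains exactly one relevant index $j$, and that we know a point $x$ at which $j$ is sensitive. Then $j$ can be \emph{located} in one round with $O(\log n)$ queries. Indeed, flipping in $x$ the indices of $S$ whose $i$th binary digit is $1$ changes $f$ exactly when the $i$th digit of $j$ is $1$.

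\begin{theorem}\label{aub}
$d$-Junta can be learned in polynomial time, with failure probability at most $\delta$, in two rounds with $O(d\log n+2^d\log(d/\delta))$ queries, and in three rounds with $O(d\log n+2^d\log(1/\delta))$ queries.
\end{theorem}
\begin{proof}
Let $q=\lceil d^2/\delta\rceil$. A uniform $h:[n]\to[q]$ is injective on $R(f)$ except with probability $\delta/2$.

We first give the two round algorithm. If $q\ge n$, Theorem~\ref{order} already gives the bound. Otherwise the first round learns $f_h$ by Theorem~\ref{order} with failure probability $\delta/2$, using $O(2^d\log(d/\delta))$ queries. The truth table of $f_h$ gives a sensitive point for each $a\in R(f_h)$. The second round locates the relevant index in each of these sets $h^{-1}(a)$.

This also proves the second claim for $\delta\le1/d$. So let $\delta>1/d$, and hence $q\le d^3$. The first round asks table blocks with error $\delta/2$. Assume that they cover $R(f)$ and that $h$ is injective on $R(f)$. Choose a table block for which $F=f\circ A$ has the largest Fourier dimension. By Lemmas~\ref{span} and~\ref{table}, $A$ is faithful.

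We apply the standard halving argument for teaching sets to the translates $F_v(y)=F(y+v)$. There are at most $2^d$ distinct translates. While two or more remain, pick a point where they disagree and keep a smallest of the two resulting classes. This gives a set $P_0$ of at most $d$ points, and a translate $F_{v_0}$ that differs on $P_0$ from every other translate. Put $P=P_0+v_0$. Then for every $v\notin\Per(F)$ there is $y\in P$ with $F(y+v)\ne F(y)$.

Let $j$ be relevant. By Lemma~\ref{span}(2) we can write $e_j=Av+u$ with $u\in\Per(f)$. Since $Av\notin\Per(f)$, the same lemma gives $v\notin\Per(F)$. So for some $y\in P$,
$$f(Ay+e_j)=F(y+v)\ne F(y)=f(Ay).$$

For every $y\in P$ and $a\in[q]$, the second round queries $Ay$ with all the indices of $h^{-1}(a)$ flipped. These are at most $d^4=O(2^d)$ queries. They show which sets $h^{-1}(a)$ contain a relevant index, and they give a sensitive point for each such index. The third round locates the indices with $O(d\log n)$ queries. The truth table is then read from the table blocks.
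\end{proof}

\section{Conclusions and Future Work}

For $\delta\ge n^{-O(1)}$ and $d<n/2$, the randomized query complexity of $d$-Junta is now known up to a constant factor, with and without adaptivity. In the non-adaptive case it is known asymptotically in the range of Corollary~\ref{cor}(2). All these bounds are attained in polynomial time.

The deterministic complexity remains between $\Omega(2^d\log n)$ and $O(d2^d\log(2n/d))$. As noted in~\cite{BC}, removing the factor $d$ there requires smaller universal sets. We also leave open whether the query set of Theorem~\ref{det} can be built deterministically in polynomial time with no loss in size, and whether two rounds suffice for the second bound of Theorem~\ref{aub}.

\end{document}
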